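# The Cost of Independence in Differentially Private Multi-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) multi-sampler turns $n$ samples from an unknown distribution into $m$ synthetic samples. Cheu and Nayak required the outputs to be i.i.d. and achieved this in two ways: repeating a single-sampler, and shuffling randomized responses. They asked what independence costs. Zare Moayedi et al. recently showed that it costs almost nothing under approximate DP when the data is exactly Gaussian.

We answer the question for *rich* classes. These include every class that contains a contamination neighborhood, however small, and generic exponential families on finite domains. Suppose an $(\varepsilon,\delta)$-DP multi-sampler for a rich class spends $r=n/m$ inputs per output, with $\varepsilon\le1$ and $\delta\le n^{-5\Lambda}$ for an integer $\Lambda\ge1$. We show that a $(5\ln n,\,n^{-\Lambda})$-DP single-sampler with $O(r^2/\beta+\Lambda)$ samples reproduces its marginal up to error $\beta$. Hence shuffling the data and repeating a single-sampler is optimal for weak multi-sampling, up to squaring $r$, a small extra error, and polynomial losses in the number of outputs and in $\delta$.

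For slightly contaminated Gaussians in $\mathbb R^d$ we remove the square. Take constant $\varepsilon\le1$, small constant error, $m\ge d$, and $\delta=m^{-c}$ with constant $c\ge2$. The sample complexity is $\Theta(m+m\sqrt{d/\log m})$ for bounded mean and known covariance, and $\tilde\Theta(md)$ for bounded covariance. Dependent outputs need only $\tilde O(m+\sqrt{md})$ and $\tilde O(m+d\sqrt m)$ samples, respectively.

## 1 Introduction

Private sampling, introduced by Raskhodnikova et al. [RSSS21], asks for one synthetic record that is distributed like the data, subject to differential privacy [DMNS06]. This can take far fewer samples than learning the distribution. For $d$-dimensional Gaussians, $\tilde O(\sqrt d/\varepsilon)$ samples suffice when the covariance is known [GHKM23], and $\tilde O(d/\varepsilon)$ suffice when it is not [IKM25].

Cheu and Nayak [CN25] extended the task to $m$ i.i.d. synthetic records. Repeating a single-sampler multiplies the sample complexity by $m$. On finite domains they avoided this factor by shuffling. They asked whether it can also be avoided for Gaussians, and what an algorithm gains if its outputs may be dependent.

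Zare Moayedi, Yassaee and Ebrahimi [MYE26] settled both questions for exactly Gaussian inputs under approximate DP. Their algorithm produces i.i.d. outputs from $\tilde O(m+d\sqrt m/\varepsilon)$ samples, and they proved that dependence saves at most logarithmic factors. Asoodeh [Aso26] showed that dependence helps under pure local DP, in a model where the input is an entire distribution.

These works leave open what independence costs for a general class under central approximate DP. They also leave open whether the Gaussian saving survives any error in the model. We give a general reduction for the first problem and a negative answer to the second.

### 1.1 Our Results and Techniques

As in [CN25], the number of inputs $n$ is fixed in advance. We call $r=n/m$ the *rate* of a multi-sampler.

1. **Rigidity.** A class is *rich* if i.i.d. outputs on the class force i.i.d. outputs on every input distribution. Any positive amount of contamination makes a class rich (Lemma 2.4). On a rich class, the law of one output is a polynomial of degree at most $r$ in the input distribution, although the algorithm reads $rm$ records (Theorem 3.1). At rates in $[1,2)$, the outputs are distributed exactly as if a local randomizer were applied to $m$ records.

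2. **From Multi-Samplers Back to Single-Samplers.** Our main result is Theorem 4.2. For a rich class, $\varepsilon\le1$ and $\delta\le n^{-5\Lambda}$, it converts a multi-sampler of rate $r$ into a $(5\ln n,n^{-\Lambda})$-DP single-sampler with $O(r^2/\beta+\Lambda)$ samples and additional error $\beta$. Shuffling amplifies a logarithmic privacy parameter back to $\varepsilon$ once there are polynomially many outputs. So a combination of the two methods of [CN25] matches any algorithm up to a square (Corollary 4.3).

3. **Tight Bounds and a Separation.** For contaminated Gaussians, repetition is optimal up to logarithmic factors in the regime of Table 1. With known covariance, shuffled repetition is an optimal weak multi-sampler up to a constant. With bounded covariance and $m=d^2$, i.i.d. outputs cost $\tilde\Theta(m^{3/2})$ samples, while dependent outputs cost $\tilde O(m)$. To our knowledge, this is the first polynomial separation between the two tasks under central approximate DP. The same bounds hold without contamination for Gaussians discretized on a generic fine grid (Theorem 6.1).

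4. **Approximate Independence.** The Gaussian lower bounds do not need exact independence. Suppose the outputs are $\gamma$-close to i.i.d. under contamination $\eta$, where $\gamma\le(\eta/m)^4$. Then bounded covariance requires $\Omega(d\sqrt{mL}/\log m)$ samples, where $L=\min\{m,\ln(1/\gamma)\}$. This holds for $\varepsilon\le1$, $\delta\le1/(40n)$ and error at most $1/20$ (Theorem 5.3).

| | Known covariance | Bounded covariance |
|---|---|---|
| Joint multi-sampling (dependence allowed) | $\tilde O(m+\sqrt{md})$ | $\tilde O(m+d\sqrt m)$, via [MYE26] |
| Weak multi-sampling | $\Theta\big(m+m\sqrt{d/\log m}\big)$ | $\tilde\Theta(md)$ |
| Strong multi-sampling | $\tilde\Theta(m\sqrt d)$ | $\tilde\Theta(md)$ |

*Table 1: Sample complexity for $N^d(\le1,I)$ and $N^d(\le0,\preceq7)$ under any contamination $0<\eta\le m^{-3}$. Here $\varepsilon\le1$, the error $\alpha\le1/40$ and $c\ge2$ are constants, $\delta=m^{-c}$, and $m\ge d\ge2$ with $m$ large. Tildes hide factors polylogarithmic in $m$.*

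Several ingredients come from earlier work. The closest precursor of Theorem 4.2 is due to Cheu et al. [CSUZZ19]: the randomizer of an $(\varepsilon,\delta)$-DP single-message shuffle protocol is $(\varepsilon+\ln n,\delta)$-DP. That result assumes the local structure, whereas we derive it for a central algorithm. Testing a product law on events $E^m$ is an instance of the tensor power trick, and [Aso26] uses it for local DP. Viewing expectations as polynomials in the distribution goes back to Halmos [Hal46], and complex bounds on polynomials with positive powers appear in [DeA03]. Lemma 3.3 is in the spirit of Zhandry's small-range distributions [Zha12]. Algorithm 2 adapts Lipschitz extensions over sub-datasets [RS16, LRSS25]. Section 5 uses fingerprinting [BUV14] in its score form [CWZ23].

### 1.2 Open Questions

- Is the square in Theorem 4.2 necessary for some rich class?
- Is Theorem 5.3 tight when $\log m\ll\ln(1/\gamma)\ll m$?
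- Among classes that are not rich, which ones admit cheap independence, as exact Gaussians do?

## 2 Preliminaries

### 2.1 Measures and Distances

All spaces are standard Borel. We write $\mathrm{TV}$ for total variation distance, $\Delta_x$ for the point mass at $x$, and $\mathrm{emp}(x)$ for the empirical distribution of a dataset $x$. For a complex measure $z$, let $\|z\|$ be the total mass of $|z|$. For measures, $\mu\le\nu$ means $\mu(E)\le\nu(E)$ for all events $E$. The minimum of finitely many measures is defined by taking the minimum of their densities. Finally, $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 2.2 Differential Privacy

An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one record. We use two standard facts.

- *Group privacy.* If $\varepsilon\le1$ and $x,x'$ differ in at most $j$ records, then $\Pr[M(x)\in E]\le e^j(\Pr[M(x')\in E]+j\delta)$.
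- *Gaussian mechanism.* Adding $N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\nu\sigma$ is $\big(\nu^2/2+\nu\sqrt{2\ln(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.

We also need amplification by shuffling. The following simplifies the theorem of Feldman, McMillan and Talwar for approximate DP randomizers.

**Lemma 2.1 ([FMT21]).** *Let $R_1,\dots,R_m$ be $(\varepsilon_0,\delta_0)$-DP algorithms that each take one record. Let $\varepsilon,\delta\in(0,1]$ and $m\ge256e^{\varepsilon_0}\ln(4/\delta)/\varepsilon^2$. For a uniformly random permutation $\pi$, releasing $R_1(x_{\pi(1)}),\dots,R_m(x_{\pi(m)})$ is $(\varepsilon,\delta+6m\delta_0)$-DP.*

### 2.3 Sampling Tasks

Let $A$ map $n$ records to $m$ records. When its input is drawn from $P^{\otimes n}$, we write $A[P]$ for the law of the whole output and $q(P)$ for the law of the first output.

We call $A$ *$\gamma$-independent at $P$* if $\mathrm{TV}(A[P],q(P)^{\otimes m})\le\gamma$, and *independent at $P$* if this holds with $\gamma=0$. It is *always independent* if it is independent at every distribution.

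**Definition 2.2 ([RSSS21, CN25]).** For a class $\mathcal D$, the algorithm $A$ is

- a *weak $(m,\alpha)$-sampler* if, for all $P\in\mathcal D$, it is independent at $P$ and $\mathrm{TV}(q(P),P)\le\alpha$;
- a *joint $(m,\alpha)$-sampler* if $\mathrm{TV}(A[P],P^{\otimes m})\le\alpha$ for all $P\in\mathcal D$;
- a *strong $(m,\alpha)$-sampler* if it is both.

When $m=1$, we call it an *$\alpha$-sampler* or *single-sampler*. Joint sampling is called "qualitatively weak" in [CN25].

The definitions of $A[\cdot]$ and $q(\cdot)$ extend to complex measures $z$ by integrating against $z^{\otimes n}$. Then $|A[z](E)|\le\|z\|^n$. For a signed measure $H$, both $A[P+tH](E)$ and $q(P+tH)(E)$ are polynomials in $t$ of degree at most $n$. Explicitly, with $A_1$ the first output,

$$q(P+tH)(E)=\sum_jc_jt^j,\qquad c_j=\sum_{\substack{J\subseteq[n]\\|J|=j}}\int\Pr[A_1(x)\in E]\prod_{i\in J}H(dx_i)\prod_{i\notin J}P(dx_i).\tag{1}$$

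### 2.4 Families of Distributions

Following [CN25], $N^d(\le1,I)$ consists of the Gaussians $N(\mu,I)$ with $\|\mu\|_2\le1$. Likewise, $N^d(\le0,\preceq7)$ consists of the Gaussians $N(0,\Sigma)$ with $I\preceq\Sigma\preceq7I$. The *$\eta$-contamination* of a class $\mathcal D$ is

$$\mathcal D^\eta=\{(1-t)P+tR:\ P\in\mathcal D,\ 0\le t\le\eta,\ R\text{ any distribution}\}.$$

**Definition 2.3.** A class is *rich* if every algorithm that is independent at all of its members is always independent.

**Lemma 2.4.** *A class is rich if it contains either of the following:*

*(a) the set $\{P_0\}^\eta$, for some $P_0$ and some $\eta>0$;*

*(b) on a finite domain, a curve $P_t(x)\propto w_xe^{t\xi_x}$ with $t$ ranging over an open interval, where all $w_x>0$ and the $\xi_x$ are linearly independent over $\mathbb Q$.*

*Proof.* Let $A$ be independent on the class. Fix events $E_1,\dots,E_m$ and put
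$$F(P)=A[P](E_1\times\dots\times E_m)-\prod_iq(P)(E_i).$$
Rectangles determine a measure, so it suffices to show that $F$ vanishes on all distributions.

(a) For any $R$, the polynomial $t\mapsto F((1-t)P_0+tR)$ vanishes on $[0,\eta]$. Hence it vanishes at $t=1$.

(b) On the simplex, $F$ agrees with a homogeneous polynomial $\sum_ab_a\prod_xP(x)^{a_x}$. Along the curve we get $\sum_ab_a\big(\prod_xw_x^{a_x}\big)e^{t\langle a,\xi\rangle}=0$. The exponents $\langle a,\xi\rangle$ are distinct, so every $b_a$ is zero. ∎

## 3 The Structure of Independent Multi-Samplers

Throughout this section, $A$ is always independent and $r=n/m$. This covers every weak multi-sampler for a rich class.

### 3.1 Rigidity

**Theorem 3.1.**

*(a) For all distributions $P,R$ and all $t\in[0,1]$, we have $q((1-t)P+tR)\ge(1-t)^rq(P)$.*

*(b) Suppose $\|H\|\le2$ and $P+tH$ is a distribution for all small $t\ge0$. Then, for every event $E$, the coefficients in (1) satisfy $c_j=0$ for $j>r$, and $|c_j|\le(2er/j)^j$ for $j\ge1$.*

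*Proof.* (a) We have $((1-t)P+tR)^{\otimes n}\ge(1-t)^nP^{\otimes n}$. Apply $A$, evaluate both sides on $E^m$, and take $m$-th roots.

(b) Let $f(t)=q(P+tH)(E)$. Independence gives $f(t)^m=A[P+tH](E^m)$ for small $t\ge0$. Both sides are polynomials, so the identity holds for all complex $t$. Comparing degrees gives $\deg f\le r$. Comparing absolute values gives
$$|f(t)|\le\|P+tH\|^{n/m}\le e^{2r|t|}.$$
Cauchy's estimate on the circle $|t|=j/(2r)$ now gives the bound on $c_j$. ∎

**Corollary 3.2.** *If $n<m$, then $q(P)$ does not depend on $P$. If $n<2m$, then $q(P)=\mathbb E_{X\sim P}[q(\Delta_X)]$.*

*Proof.* The first claim is the case of degree zero. For the second, take $H=\Delta_X-P$ and $t=1$, so that $q(\Delta_X)(E)=q(P)(E)+c_1$. By (1), $c_1$ is linear in $H$, so it has mean zero over $X\sim P$. ∎

### 3.2 Running on a Small Empirical Distribution

Given $s$ records, we can resample them $n$ times with replacement and run $A$. For a general algorithm, this imitates fresh data only when $s\gg n^2$. Independence lowers the requirement to $s\gg r^2$.

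**Lemma 3.3.** *If $s\ge6r$ and $X\sim P^{\otimes s}$, then $\mathrm{TV}\big(\mathbb E[q(\mathrm{emp}(X))],\,q(P)\big)\le15r^2/s$.*

*Proof.* Let $P_i=\frac1s\big(\Delta_{X_1}+\dots+\Delta_{X_i}+(s-i)P\big)$, so $P_0=P$ and $P_s=\mathrm{emp}(X)$. Fix $E$. Apply Theorem 3.1(b) at $P_{i-1}$ with $H=\Delta_{X_i}-P$, and evaluate at $t=1/s$.

Conditioned on $X_1,\dots,X_{i-1}$, the linear term has mean zero. The terms of higher order have total absolute value at most $\sum_{j\ge2}(er/s)^j\le15r^2/s^2$. Summing over $i\in[s]$ proves the lemma. ∎

Resampling gives $A$ about $n/s$ copies of each record, which is too many for group privacy to be useful. The next lemma avoids this by using privacy only for the first few Taylor coefficients. For a dataset $x$ of size $s$ and $S\subsetneq[s]$, define
$$g^x_S=q\big(\mathrm{emp}((x_i)_{i\notin S})\big).$$

**Lemma 3.4.** *Let $A$ be $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, and let $n\ge30$ and $s\ge6r$. If $|S|=\ell\ge1$, then for every event $E$,*
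$$g^x_\emptyset(E)\le n^{3\ell}\big(g^x_S(E)+2\ell\delta\big)+2(er/s)^{2\ell}.$$

*Proof.* Let $P$ and $R$ be the empirical distributions of the records outside and inside $S$. Then $\mathrm{emp}(x)=P+tH$ with $H=R-P$ and $t=\ell/s$.

First take $j<2\ell$. Expanding each factor $H$ in (1) writes $c_j$ as a signed sum of $\binom nj2^j$ probabilities. In each one, at most $j$ inputs come from $R$ and the rest come from $P$. Group privacy gives $|c_j|\le(2en)^j(g_S^x(E)+2\ell\delta)$. Moreover, $t\le1$ and $\sum_{j<2\ell}(2en)^j\le(2en)^{2\ell}\le n^{3\ell}$.

For $j\ge2\ell$, Theorem 3.1(b) gives $|c_j|t^j\le(2er\ell/(js))^j\le(er/s)^j$. These terms sum to at most $2(er/s)^{2\ell}$. ∎

## 4 DP Sampling Algorithms for Rich Classes

### 4.1 From Single-Sampling to Multi-Sampling

We begin with the easier direction, which holds for every class. When $s=1$ and $B$ is randomized response, the following is the shuffling algorithm of [CN25].

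> **Algorithm 1: $\mathsf{ShuRep}$, Shuffled Repetition**
>
> **Parameter:** a single-sampler $B$ that takes $s$ records
>
> **Input:** $sm$ records
>
> 1. Permute the records uniformly at random and cut them into $m$ batches of size $s$.
> 2. Run $B$ independently on each batch and return the $m$ results.

**Theorem 4.1.** *Let $B$ be an $(\varepsilon_0,\delta_0)$-DP $\alpha$-sampler for $\mathcal D$. Then $\mathsf{ShuRep}$ is an always independent weak $(m,\alpha)$-sampler for $\mathcal D$ of rate $s$. If $\varepsilon,\delta\in(0,1]$ and $m\ge256e^{\varepsilon_0}\ln(4/\delta)/\varepsilon^2$, it is $(\varepsilon,\delta+6m\delta_0)$-DP.*

*Proof.* On i.i.d. input the batches are i.i.d., which gives independence and accuracy.

For privacy, let the neighboring inputs differ in record 1. Condition on the position $p$ that record 1 occupies within its batch. Also condition on which records occupy the positions other than $p$ in every batch. The remaining $m$ records, including record 1, are assigned to the batches by a uniform permutation. Each batch applies an $(\varepsilon_0,\delta_0)$-DP algorithm to the record it receives. Apply Lemma 2.1 and average over the conditioning. ∎

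### 4.2 From Multi-Sampling to Single-Sampling

Lemma 3.3 suggests returning a draw from $g_\emptyset^x$. However, the additive term in Lemma 3.4 is too large to serve as $\delta_0$ in Theorem 4.1. We move this term from privacy to accuracy: we discard outputs that become much less likely when a few records are deleted.

> **Algorithm 2: Trimmed Resampling**
>
> **Parameters:** a multi-sampler $A$ of rate $r=n/m$, a number $\beta\in(0,1]$, an integer $\Lambda\ge1$, and a fixed record $y_0$
>
> **Input:** a dataset $x$ of $s=\lceil100r^2/\beta\rceil+\Lambda$ records
>
> 1. Draw $\ell\in\{0,\dots,\Lambda\}$ with probability $w_\ell\propto n^\ell$.
> 2. Let $h_\ell^x=\min_{|S|\le\ell}\,n^{3|S|}g_S^x$. Note that $h_\ell^x\le g_\emptyset^x$.
> 3. Draw $Y\sim g_\emptyset^x$.
> 4. Return $Y$ with probability $(1-\beta/4)\,\frac{dh_\ell^x}{dg_\emptyset^x}(Y)$. Otherwise return $y_0$.

We make no claim about the running time.

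**Theorem 4.2.** *Let $\mathcal D$ be rich, $\beta\in(0,1]$, and $\Lambda\ge1$ an integer. Suppose $\mathcal D$ has an $(\varepsilon,\delta)$-DP weak $(m,\alpha)$-sampler $A$ with sample complexity $n=rm$, where $n\ge m\ge2$, $\varepsilon\le1$ and $\delta\le n^{-5\Lambda}$. Then $\mathcal D$ has a $(5\ln n,\,n^{-\Lambda})$-DP $(\alpha+\beta)$-sampler $B$ with sample complexity*
$$s=\lceil100r^2/\beta\rceil+\Lambda.$$
*In fact, $\mathrm{TV}(B[P],q(P))\le\beta$ for every distribution $P$.*

*Proof.* If $s>n$, let $B$ return the first output of $A$. So assume $s\le n$, which implies $n\ge100/\beta$. Since $\mathcal D$ is rich, $A$ is always independent. Let $B$ be Algorithm 2. Its output law on $x$ is
$$B(x)=K^x+(1-\|K^x\|)\,\Delta_{y_0},\qquad K^x=(1-\beta/4)\sum_{\ell=0}^\Lambda w_\ell h_\ell^x.$$

**Privacy.** Let $x,x'$ differ in record $i$. We claim that
$$h_{\ell+1}^x\le2n^3\,h_\ell^{x'}\qquad(0\le\ell<\Lambda).\tag{2}$$

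Take any $S$ with $|S|\le\ell$ and let $U=S\cup\{i\}$. Deleting $U$ removes the differing record, so $g_U^x=g_U^{x'}$.

We also have $g_U^{x'}\le2g_S^{x'}$. This is trivial if $i\in S$. Otherwise, the empirical distribution of $x'$ outside $S$ is obtained from the one outside $U$ by mixing in $\Delta_{x'_i}$ with weight $t=1/(s-|S|)\le1/(2r)$. Theorem 3.1(a) applies, and $(1-t)^r\ge1-rt\ge1/2$.

Therefore $h_{\ell+1}^x\le n^{3|U|}g_U^x\le2n^3\cdot n^{3|S|}g_S^{x'}$. Minimizing over $S$ proves (2).

Since $w_{\ell+1}=nw_\ell$ and $w_0\le n^{-\Lambda}$, inequality (2) gives
$$K^x(E)\le2n^4K^{x'}(E)+n^{-\Lambda}.$$
The weight of $\Delta_{y_0}$ always lies in $[\beta/4,1]$, so it changes by a factor of at most $4/\beta\le n$. As $2n^4\le n^5$, the algorithm $B$ is $(5\ln n,n^{-\Lambda})$-DP.

**Accuracy.** Fix $x$. Every $h^x_\ell$ is at least $h^x_\Lambda$, and
$$g_\emptyset^x-h_\Lambda^x\le\sum_{1\le|S|\le\Lambda}\big(g_\emptyset^x-n^{3|S|}g_S^x\big)_+.$$
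By Lemma 3.4, the right side has total mass at most
$$\sum_{\ell=1}^\Lambda\frac{s^\ell}{\ell!}\Big(2\ell n^{3\ell}\delta+2(er/s)^{2\ell}\Big)\le2e\,n^{4\Lambda}\delta+2\big(e^{e^2r^2/s}-1\big)\le0.06\beta+0.16\beta.$$
Here we used $s\le n$, then $n^{4\Lambda}\delta\le1/n\le\beta/100$ and $r^2/s\le\beta/100$.

Hence $\|K^x\|\ge1-\beta/2$. The measure $K^x$ lies below both $B(x)$ and $g_\emptyset^x$, so $\mathrm{TV}(B(x),g_\emptyset^x)\le\beta/2$. Averaging over $x\sim P^{\otimes s}$ and applying Lemma 3.3 gives
$$\mathrm{TV}(B[P],q(P))\le\beta/2+15r^2/s\le\beta.\qquad∎$$

Feeding this single-sampler into Theorem 4.1, with $n^{-\Lambda}$ in place of $\delta$, gives the following.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, with $\varepsilon>0$, let $m'\ge256n^5\ln(4n^\Lambda)/\varepsilon^2$. Then some instance of $\mathsf{ShuRep}$ is an $(\varepsilon,\,7m'n^{-\Lambda})$-DP weak $(m',\alpha+\beta)$-sampler for $\mathcal D$ of rate $\lceil100r^2/\beta\rceil+\Lambda$.*

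For example, let $\varepsilon$ and $\beta$ be constants, let $n$ be large, and take $m'=n^6$. A large constant $\Lambda$ makes the new $\delta$ smaller than any prescribed inverse power of $m'$. The new rate is $O(r^2)$.

## 5 Lower Bounds for Multi-Sampling

For Gaussians we avoid the square by a direct argument. The key fact is that independence limits how much one input can affect one output.

### 5.1 The Influence of One Record

Fix $A$ and $P$, and write $Q=q(P)$. Let $Q_x$ be the law of the first output when a uniformly random input position holds $x$ and the other inputs are drawn from $P$.

If $A$ is always independent, differentiating Theorem 3.1(a) at $t=0$ gives $n(Q_x-Q)\ge-rQ$. That is,
$$Q_x\ge(1-1/m)\,Q.$$
This is what we would see if each record were used for only one of the $m$ outputs. The next lemma is a version that tolerates approximate independence.

**Lemma 5.1.** *Let $m\ge2$, $\eta\in(0,1]$, $0\le\gamma\le(\eta/m)^4$ and $L=\min\{m,\ln(1/\gamma)\}$. If $A$ is $\gamma$-independent on $\{P\}^\eta$, then $\mathrm{TV}(Q_x,Q)\le16/\sqrt{mL}$ for every $x$.*

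*Proof.* The claim is trivial for $m<16$, so assume $m\ge16$. Put $\tau=\eta/m$ and $P'=(1-\tau/n)P+(\tau/n)\Delta_x$.

Fix an event $E$. Mark each output independently, with probability $3/4$ if it lies in $E$ and $1/4$ otherwise. Under $Q$ and $q(P')$, an output is marked with probability
$$p=\tfrac14+\tfrac12Q(E)\qquad\text{and}\qquad p'=\tfrac14+\tfrac12q(P')(E).$$

Under $P'$, the number of inputs replaced by $x$ is $\mathrm{Bin}(n,\tau/n)$, which is $\tau^2$-close to $\mathrm{Bernoulli}(\tau)$. So $q(P')$ is $\tau^2$-close to $(1-\tau)Q+\tau Q_x$, and
$$2(p-p')\ge\tau\big(Q(E)-Q_x(E)\big)-\tau^2.\tag{3}$$

Let $z=\lceil mp+\sqrt{mL}/8\rceil\le m$ and $F(u)=\Pr[\mathrm{Bin}(m,u)\ge z]$. We have $A[P']\ge(1-\tau)A[P]$. Apply this to the event that at least $z$ outputs are marked, and use $\gamma$-independence at $P$ and $P'$:
$$F(p')\ge(1-\tau)F(p)-2\gamma.$$

The standard lower bound on a binomial probability is $F(p)\ge e^{-m\,\mathrm{KL}(z/m\,\|\,p)}/(m+1)$. Here
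$$m\,\mathrm{KL}(z/m\,\|\,p)\le\frac{(z-mp)^2}{mp(1-p)}\le\frac L6+\frac23.$$
Thus $F(p)\ge\gamma^{1/6}/(4m)$. The assumption on $\gamma$ then gives $2\gamma\le\tau F(p)$, so $F(p')\ge(1-2\tau)F(p)$.

For $u\le p$ and $Z\sim\mathrm{Bin}(m,u)$,
$$(\ln F)'(u)=\frac{\mathbb E[Z-mu\mid Z\ge z]}{u(1-u)}\ge\frac{\sqrt{mL}}2.$$
Therefore $(p-p')\sqrt{mL}/2\le-\ln(1-2\tau)\le3\tau$. Substituting into (3) gives
$$Q(E)-Q_x(E)\le\frac{12}{\sqrt{mL}}+\tau\le\frac{13}{\sqrt{mL}}.\qquad∎$$

### 5.2 A Recipe for Parametric Families

Let $\mathcal D=\{P_\theta:\theta\in\mathbb R^k,\ \|\theta\|_2\le1\}$ have positive densities $p_\theta$ that are continuously differentiable in $\theta$. Let $\psi_\theta=\nabla_\theta\ln p_\theta$ be the score. Suppose there are a map $v$ from records to unit vectors in $\mathbb R^k$ and a number $T\ge1$ such that, for all $\theta$ and $X\sim P_\theta$:

1. $\mathbb E[\operatorname{sign}\langle\theta,v(X)\rangle]\ge\|\theta\|_2/2$.
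2. $\mathbb E[\psi_\theta(X)]=0$ and $\mathbb E\|\psi_\theta(X)\|_2\le\sqrt k$.
3. $\mathbb E\big(|\langle u,\psi_\theta(X)\rangle|-T\big)_+\le1/m$ for every unit vector $u$.

**Lemma 5.2.** *Let $m,\eta,\gamma,L$ be as in Lemma 5.1. Let $A$ be $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le1/(40n)$. Suppose $A$ is $\gamma$-independent on $\mathcal D^\eta$ and $\mathrm{TV}(q(P),P)\le1/20$ for all $P\in\mathcal D$. Then $n\ge\sqrt{kmL}/(1500\,T)$.*

*Proof.* Draw $\theta$ from $N(0,I/k)$ conditioned on the unit ball. Draw the inputs $X_1,\dots,X_n$ from $P_\theta$, and let $Y$ be the first output. We bound $\Gamma=\mathbb E[\operatorname{sign}\langle\theta,v(Y)\rangle]$ from both sides.

**Accuracy makes $\Gamma$ large.** The density of $\rho=\|\theta\|_2$ on $[0,1]$ is proportional to $(\rho e^{-\rho^2/2})^{k-1}e^{-\rho^2/2}$. The first factor is nondecreasing, so $\mathbb E[\rho]$ is at least its value for $k=1$. That value exceeds $1-e^{-1/2}>1/3$. By condition 1 and accuracy,
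$$\Gamma\ge\tfrac16-\tfrac2{20}=\tfrac1{15}.$$

**Integration by parts.** Fix the input $x$ and the output $y$. Write $\theta=\theta_\perp+t\,v(y)/\sqrt k$ with $\theta_\perp$ orthogonal to $v(y)$. Given $\theta_\perp$, the prior density of $t$ is proportional to $\phi(t)$ on a symmetric interval $[-a,a]$. Define
$$\omega(\theta,y)=\frac{\Phi(a)-\Phi(|t|)}{\phi(t)}\in\big[0,\sqrt{\pi/2}\,\big].$$
The function $\omega\phi$ vanishes at $\pm a$ and has derivative $-\operatorname{sign}(t)\phi(t)$. So for $f(t)=\prod_ip_\theta(x_i)$ we have
$$\int_{-a}^a\operatorname{sign}(t)\,\phi f\,dt=\int_{-a}^a\omega\phi f'\,dt,\qquad f'=\frac f{\sqrt k}\sum_i\langle v(y),\psi_\theta(x_i)\rangle.$$
The kernel from $x$ to $y$ does not depend on $\theta$. Integrating over $\theta_\perp$, $x$ and $y$ therefore gives
$$\Gamma=\frac n{\sqrt k}\;\mathbb E_\theta\,\mathbb E_{X\sim P_\theta}\,\mathbb E_{Y\sim Q_X}\big[\omega(\theta,Y)\,G\big],\qquad G=\langle v(Y),\psi_\theta(X)\rangle,\tag{4}$$
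where $Q$ and $Q_X$ are taken at $P=P_\theta$.

**Independence and privacy make $\Gamma$ small.** Fix $\theta$. If $Y\sim Q$ were independent of $X$, then $\omega G$ would have mean zero. So we may replace $Q_X$ by $Q_X-Q$ in (4). Split $G$ into its truncation to $[-T,T]$ and a remainder. We bound the two contributions, omitting the common factor $\sqrt{\pi/2}$.

By Lemma 5.1, the truncated part contributes at most $32T/\sqrt{mL}$.

The remainder has absolute value $(|G|-T)_+\le\|\psi_\theta(X)\|_2$. Under $Q$, this has mean at most $1/m$ by condition 3. Privacy gives $Q_x(E)\le eQ(E)+\delta$ for all $x$ and $E$. So under $Q_X$ the mean is at most $e/m+\delta\sqrt k$.

Since $(e+1)/m\le4T/\sqrt{mL}$, we conclude that
$$\frac1{15}\le\sqrt{\frac\pi2}\left(\frac{36\,nT}{\sqrt{kmL}}+n\delta\right).$$
The lemma follows from $n\delta\le1/40$. ∎

### 5.3 Lower Bounds for Gaussians

**Theorem 5.3.** *Let $m,d\ge2$, $\eta\in(0,1]$, $0\le\gamma\le(\eta/m)^4$ and $L=\min\{m,\ln(1/\gamma)\}$. Let $A$ be $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le1/(40n)$. Suppose $A$ is $\gamma$-independent on $\mathcal D^\eta$ and $\mathrm{TV}(q(P),P)\le1/20$ for all $P\in\mathcal D$.*

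*(a) If $\mathcal D=N^d(\le1,I)$, then $n=\Omega\big(\sqrt{dmL/\log m}\big)$.*

*(b) If $\mathcal D=N^d(\le0,\preceq7)$, then $n=\Omega\big(d\sqrt{mL}/\log m\big)$.*

*In particular, for $\gamma=0$ and every $\eta>0$, the bounds are $\Omega(m\sqrt{d/\log m})$ and $\Omega(md/\log m)$. All constants are absolute.*

*Proof.* We check the three conditions of the recipe.

(a) Take $k=d$, $P_\theta=N(\theta,I)$ and $v(y)=y/\|y\|_2$. The expectation in condition 1 is $2\Phi(\|\theta\|_2)-1\ge\|\theta\|_2/2$. The score is $X-\theta\sim N(0,I)$. This gives condition 2, and condition 3 with $T=\sqrt{2\ln m}$.

(b) Let $p=\lfloor d/2\rfloor$ and $k=p^2$. View $\theta$ as a $p\times p$ matrix with the Frobenius norm. For independent $U,Z\sim N(0,I_p)$, put $V=\theta U+Z$. Let $P_\theta$ be the law of $\lambda\cdot(U,V)$, where $\lambda=(1+\sqrt5)/2$. If $d$ is odd, append an independent standard normal coordinate.

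By the singular value decomposition of $\theta$, the map $(U,Z)\mapsto(U,V)$ is orthogonally equivalent to a direct sum of blocks $\left(\begin{smallmatrix}1&0\\\sigma&1\end{smallmatrix}\right)$ with $0\le\sigma\le1$. Their singular values lie in $[1/\lambda,\lambda]$. Since $\lambda^4<7$, we have $P_\theta\in N^d(\le0,\preceq7)$.

Let $v$ send the record to $VU^\top/(\|V\|_2\|U\|_2)$. Then $\langle\theta,v\rangle$ has the sign of $\|\theta U\|_2^2+\langle\theta U,Z\rangle$. The expectation in condition 1 is therefore $\mathbb E[2\Phi(\|\theta U\|_2)-1]$.

The variable $\|\theta U\|_2^2$ is a convex combination of variables $\|\theta\|_F^2\,\xi_i^2$ with $\xi_i$ standard normal. The function $a\mapsto2\Phi(\sqrt a)-1$ is concave. So the expectation is at least
$$\mathbb E\big[2\Phi(\|\theta\|_F|\xi_1|)-1\big]=\tfrac2\pi\arctan\|\theta\|_F\ge\|\theta\|_F/2.$$

The score is $ZU^\top$, which satisfies condition 2. For condition 3, let $M$ have unit Frobenius norm and singular values $\sigma_i$, and put $W=Z^\top MU$. Then
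$$\mathbb E\big[e^{\pm W/2}\big]=\prod_i(1-\sigma_i^2/4)^{-1/2}\le2/\sqrt3.$$
Using $a_+\le(2/e)e^{a/2}$, we get $\mathbb E(|W|-T)_+\le2e^{-T/2}$. So $T=2\ln(2m)$ suffices. ∎

## 6 Tight Bounds for Nearly Gaussian Distributions

We now match the lower bounds. We also show that they hold for a correctly specified exponential family.

Tile a large box in $\mathbb R^d$, centered at the origin, with small congruent cubes. Choose one point in each cube, and call the resulting set $\mathcal V$ a *grid*. For a Gaussian $P$, let $P_{\mathcal V}$ be the distribution on $\mathcal V$ proportional to the density of $P$. Write $\mathcal D_{\mathcal V}=\{P_{\mathcal V}:P\in\mathcal D\}$.

Two maps connect the domains. The map $\mathsf{spread}$ sends a grid point to a uniform point of its cube. The map $\mathsf{round}$ sends each cube to its grid point, and sends points outside the box to a fixed grid point. The following lemma is proved in Appendix A.

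**Lemma 6.0.** *Let $\mathcal D$ be $N^d(\le1,I)$ or $N^d(\le0,\preceq7)$, and let $\zeta>0$. There is a grid $\mathcal V$ such that $\mathcal D_{\mathcal V}$ is rich and, for all $P\in\mathcal D$,*
$$\mathrm{TV}(\mathsf{spread}(P_{\mathcal V}),P)\le\zeta\qquad\text{and}\qquad\mathrm{TV}(\mathsf{round}(P),P_{\mathcal V})\le\zeta.$$

**Theorem 6.1.** *Fix constants $\varepsilon\in(0,1]$, $\alpha\in(0,1/40]$ and $c\ge2$. Let $m$ be sufficiently large, $2\le d\le m$, $\delta=m^{-c}$ and $0<\eta\le m^{-3}$. Let $\mathcal D$ be $N^d(\le1,I)$ or $N^d(\le0,\preceq7)$. Then the bounds of Table 1 hold for $(\varepsilon,\delta)$-DP $(m,\alpha)$-sampling of $\mathcal D^\eta$. They also hold for $\mathcal D_{\mathcal V}$, where $\mathcal V$ comes from Lemma 6.0 with $\zeta=m^{-3}$.*

*Proof.* **Lower bounds.** Strong samplers are weak samplers, so consider a weak sampler $A$. If $n>m^2/40$, the claimed bounds hold because $d\le m$. Otherwise $\delta\le1/(40n)$.

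For $\mathcal D^\eta$, apply Theorem 5.3 with $\gamma=0$. For $\mathcal D_{\mathcal V}$, richness makes $A$ always independent. Round each input, run $A$, and spread each output independently. The resulting algorithm is DP and always independent. Its marginal error on $\mathcal D$ is at most $\alpha+(n+1)\zeta\le1/20$, so Theorem 5.3 applies again.

For known covariance we also need $n\ge m$. The members obtained from the means $\pm e_1$ are more than $2\alpha$ apart, so $q$ is not constant. Now use Corollary 3.2.

**Upper bounds.** We construct samplers for $\mathcal D$ with error $\alpha/2$ and $n=\tilde O(m^2)$. The weak and strong samplers will be always independent. We run them unchanged on $\mathcal D^\eta$. On $\mathcal D_{\mathcal V}$, we spread the inputs and round the outputs. In both cases privacy and the property of being always independent are preserved. The error grows by at most $(n+m)m^{-3}\le\alpha/2$.

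*Weak, known covariance.* Let $B$ be the sampler of [GHKM23]. It clips $s\ge2$ records to norm $b=1+\sqrt d+\sqrt{2\ln(2s/\alpha)}$, averages them, and adds $N(0,(1-1/s)I)$. Without clipping, its output would be exactly $N(\mu,I)$. Clipping occurs with probability at most $\alpha/2$, so $B$ is an $\alpha/2$-sampler. It is a Gaussian mechanism with $\nu\le3b/s$.

Take $s=\lceil C(1+\sqrt{d/\ln m})\rceil$ and $\delta_0=\delta/(12m)$. As the constant $C$ grows, $\nu/\sqrt{\ln m}$ tends to zero uniformly in $d$ and $m$. Since $\ln(1/\delta_0)=O(\ln m)$, a large enough $C$ makes $B$ a $(\frac12\ln m,\delta_0)$-DP algorithm. For large $m$, Theorem 4.1 applied with $\delta/2$ shows that $\mathsf{ShuRep}$ is $(\varepsilon,\delta)$-DP.

*Strong.* Repeat an $(\varepsilon,\delta)$-DP single-sampler of error $\alpha/(2m)$ on disjoint batches. For known covariance, the sampler above needs $\tilde O(\sqrt d)$ records. For arbitrary Gaussians, [IKM25, Theorem 1.1] gives an $\alpha'$-sampler with
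$$O\Big(\tfrac{\log(1/\delta)}{\varepsilon}\big(d+\log\tfrac{\log(1/\delta)}{\alpha'\varepsilon}\big)\Big)$$
records, which is $\tilde O(d)$ here. This also gives the weak upper bound for bounded covariance.

*Joint, known covariance.* We resample from the sufficient statistic, as in sample amplification [AGSV20]. Average $n\ge2m$ records clipped to norm $1+\sqrt d+\sqrt{2\ln(2n/\alpha)}$. Add $N(0,(1/m-1/n)I)$ and call the result $\hat\mu$. This is $(\varepsilon,\delta)$-DP for some $n=\tilde O(m+\sqrt{md})$.

Return $\hat\mu+Z_j-\bar Z$ for $j\in[m]$, where the $Z_j$ are i.i.d. $N(0,I)$ with average $\bar Z$. Without clipping, $\hat\mu\sim N(\mu,I/m)$ and the outputs would have law $N(\mu,I)^{\otimes m}$. Clipping occurs with probability at most $\alpha/2$.

*Joint, bounded covariance.* By [MYE26, Theorem 1.1], there is an $(\varepsilon,\delta)$-DP strong multi-sampler for all nondegenerate Gaussians with $\tilde O(m+d\sqrt m/\varepsilon)$ records. In particular, it is a joint sampler for $\mathcal D$. ∎

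**Remark.** The sampler of [MYE26] remains jointly accurate under contamination $m^{-3}$. Theorem 5.3 shows that its outputs cannot remain i.i.d. there when $m=d^2$ is large, and neither can those of any sampler with comparable privacy, accuracy and sample complexity.

## References

- [AGSV20] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML 2020.
- [Aso26] S. Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CN25] A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512.
- [CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
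- [DeA03] V. De Angelis. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. Int. J. Math. Math. Sci., 2003.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [FMT21] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021. arXiv:2012.12803.
- [GHKM23] B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. On differentially private sampling from Gaussian and product distributions. NeurIPS 2023.
- [Hal46] P. Halmos. The theory of unbiased estimation. Ann. Math. Statist., 1946.
- [IKM25] V. Iverson, G. Kamath, A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. COLT 2025. arXiv:2503.01766.
- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.
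- [MYE26] R. Zare Moayedi, M. H. Yassaee, J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146.
- [RS16] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.
- [RSSS21] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021.
- [Zha12] M. Zhandry. How to construct quantum random functions. FOCS 2012.

## A Gaussians on a Generic Grid

*Proof of Lemma 6.0.* The densities in $\mathcal D$ are uniformly Lipschitz and have uniformly small tails. Choose the box large and then the cubes small. For $P\in\mathcal D$, consider the step function that vanishes outside the box and, on each cube, equals the density of $P$ at the grid point. It is within $\zeta/2$ of that density in $L^1$, for every choice of grid points.

Normalizing the step function at most doubles this error, and the normalized function is the density of $\mathsf{spread}(P_{\mathcal V})$. This gives the first inequality. The second follows by applying $\mathsf{round}$, because $\mathsf{round}\circ\mathsf{spread}$ is the identity.

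Now choose each grid point independently and uniformly in its cube. There are countably many nontrivial rational relations, and each holds with probability zero. So almost surely the first coordinates $(x_1)_{x\in\mathcal V}$ are linearly independent over $\mathbb Q$, and so are the numbers $(\|x\|_2^2)_{x\in\mathcal V}$.

For known covariance, $\mathcal D_{\mathcal V}$ contains the curve $P_t(x)\propto e^{-\|x\|_2^2/2}e^{tx_1}$ for $t\in(0,1)$. For bounded covariance, it contains $P_t(x)\propto e^{-t\|x\|_2^2/2}$ for $t\in(1/7,1)$. In both cases $\mathcal D_{\mathcal V}$ is rich by Lemma 2.4(b). ∎
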